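# Tracking a Moving Convex Minimum with Two Measurements per Step, and When One Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract—**Consider a convex Lipschitz loss on a compact convex set in $\mathbb R^p$ that may change arbitrarily from one step to the next. No smoothness is assumed, and the minimum values are unknown. We show that two exact measurements of each loss keep the expected total excess loss over $n$ steps below $Cp^3\log^8(3pn)(1+P)$, where $P$ is the distance travelled by the minimizer. Earlier two-measurement bounds for this class grow like $\sqrt{n(1+P)}$. This result is an existence theorem. We also give an explicit polynomial-time simultaneous perturbation algorithm whose bound, for exact measurements and fixed $p$, is $n^{o(1)}(1+P)$. Finally, for known bounds on drift and noise, we determine the best long-horizon tracking loss of one- and two-measurement procedures, up to a factor $p^3$ and logarithms. Within that factor, the second measurement helps only when the minimum *value* changes by more per step than both the noise level and the drift of the minimizer.

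## 1. Introduction

Spall (1997) compared two-measurement simultaneous perturbation stochastic approximation (SPSA; Spall, 1992) with a form that uses one loss measurement per iteration. For a fixed smooth loss $L$, the single measurement replaces the noise variance $\sigma^2$ by $\sigma^2+L(\theta^*)^2$. The application he proposed was feedback control, where the loss changes while it is being minimized, but his theory does not reach that case. How well can a changing loss be followed from one or two measurements per step, and when does the second one matter?

We answer both questions for convex Lipschitz losses. If each loss were revealed completely after its step, one could use the previous minimizer and incur a total excess loss of order $1+P$. Our main result is that two exact values of each loss do nearly as well. Suppose, more generally, that the minimizer moves by $\delta$ per step, the minimum value moves by $\nu$, and the noise has size $\sigma$. Up to a polynomial in $p$ and logarithms, the best excess loss per step is

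$$\delta+(\delta\sigma^2)^{1/3}\ \text{ with two measurements},\qquad \delta+\big(\delta(\sigma^2+\nu^2)\big)^{1/3}\ \text{ with one},$$

each capped at 1. Thus the increment of the minimum value takes over the role of $L(\theta^*)$. Changes in the shape of the loss do not enter.

The closest earlier work is Yang *et al.* (2016). For Lipschitz losses they obtained order $\sqrt{n(1+P)}$ from two measurements. Their bounds linear in $P$ require full information, or smoothness and further conditions. Zhao *et al.* (2021) obtained the square-root order against arbitrary reference paths, for which it is optimal. We get past it by measuring the loss from its current minimum. Yu *et al.* (2026) and Wang *et al.* (2026) improve two-measurement bounds when gradients vary slowly or are predictable, which we do not assume. For one measurement, Liu *et al.* (2025) obtained order $p^{5/3}P^{1/3}n^{2/3}$, and Bakhtiari *et al.* (2026) obtained $p^{3/2}\sqrt n$ against a fixed point, both up to logarithms.

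Several tools are borrowed. The estimate in Section 2 is a variant of the functional Steiner point of Sellke (2020). The matrix update resembles those of Wierstra *et al.* (2014) and Lattimore and György (2023). Differencing consecutive measurements goes back to Maeda (1996). The Appendix follows the Bayesian method of Russo and Van Roy (2016), Bubeck *et al.* (2015) and Lattimore (2020). It uses a variational Gaussian (Opper and Archambeau, 2009) and chains mutual information in the spirit of Asadi *et al.* (2018). The main new steps are Lemmas 1 and 3.

## 2. Algorithm

Let $\Theta\subset\mathbb R^p$ be compact and convex, with diameter 1. All losses are convex and 1-Lipschitz on $\Theta$; other values follow by rescaling.

At step $k=1,\dots,n$ the environment selects a loss $L_k$, a reference point $\theta_k\in\Theta$ and noise values $\epsilon_k,\epsilon_k'$. It may randomize and may react to all earlier measurement points, but it does not see the random choices of the current step. The procedure then selects $x_k\in\Theta$ and observes $y_k=L_k(x_k)+\epsilon_k$. A two-measurement procedure also selects $x_k'\in\Theta$ and observes $y_k'=L_k(x_k')+\epsilon_k'$. Put

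$$L_k^*=\min_\Theta L_k,\qquad e_k=L_k-L_k^*,\qquad \mathcal E=E\sum_k e_k(\theta_k),\qquad P=E\sum_{k\ge2}|\theta_k-\theta_{k-1}|.$$

The cost is $\mathcal R=E\sum_k e_k(x_k)$, averaged over both points when there are two. The main case is that $\theta_k$ minimizes $L_k$, so that $\mathcal E=0$. Throughout, $\lambda=\log(3pn)$, and $C,c$ denote positive absolute constants.

**Theorem 1.** *Suppose that the measurements are exact and that $\Theta$ contains a ball of known radius $r>0$ about the origin. For every integer $M\ge1$, the two-measurement algorithm below satisfies*

$$\mathcal R\le 2\mathcal E+(Cp\lambda)^{M+6}\,n^{2/M}(1+P).$$

*It needs no knowledge of $P$. It uses a number of arithmetic operations and projections onto $\Theta$ that is polynomial in $p$, $n$ and $M$.*

With $M=\lceil\sqrt{\lambda}\rceil$, the factor multiplying $1+P$ is $n^{o(1)}$ for fixed $p$.

For a small absolute constant $c_0$ and a large one $C_0$, set

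$$N=2M+1,\quad \varepsilon=\frac1{pn},\quad B=32pn^{1/M},\quad \kappa=\frac1{32p\lambda},\quad \eta=\frac{c_0}{p^2\lambda},\quad \eta'=\frac{\eta}{N\lambda},$$

$$\Gamma=(1+8/\kappa)^M,\qquad \alpha=\frac1{9B\Gamma},\qquad K=\frac{8B}{\alpha\eta'},\qquad \ell=C_0p\lambda.$$

The algorithm stores matrices $S_1,\dots,S_M$, initially $\varepsilon^2I$. Define

$$T_m=S_m(I+S_m)^{-1},\qquad T_{M+1}=I,\qquad Q_1=I,\qquad Q_{m+1}=(I-T_m)Q_m.$$

These matrices are contractions, and $\sum_{m=1}^{M+1}T_mQ_m=I$.

Each step produces a gradient approximation $\hat g_k$ with $|\hat g_k|\le1$. Let

$$h_i(z)=\hat g_i^T(z-x_i)+\alpha|\hat g_i^T(z-x_i)|,$$

$$U_k(w)=\min_{z_0,\dots,z_k\in\Theta}\Big\{\sum_{i=1}^k\big[h_i(z_i)+\ell K|z_i-z_{i-1}|\big]-w^Tz_k\Big\}.$$

Let $\rho$ be the probability density proportional to $(e^{-|w|/K}-e^{-\ell})_+$. The current estimate is

$$\hat\theta_k=\int U_{k-1}\nabla\rho\,dw=-\int \rho\,\nabla U_{k-1}\,dw.\tag{1}$$

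It lies in $\Theta$, because $-\nabla U_{k-1}(w)$ is the endpoint of a minimizing path for almost every $w$.

Step $k$ is as follows.

1. Compute $\tilde\theta_k\in\Theta$ with $E|\tilde\theta_k-\hat\theta_k|\le1/n$. Set $x_k=(1-1/n)\tilde\theta_k+\zeta_k$, where $\zeta_k$ is uniform on the centered cube of side $r/(n\sqrt p)$.
2. Choose one of $N$ tasks uniformly. For *gradient task* $m\le M+1$, draw $\Delta$ uniformly from $\{\pm1\}^p$ and set $v=Q_m^T\Delta/\sqrt p$. For *matrix task* $m\le M$, draw a standard normal vector $\xi$ and set $v=Q_m^TS_m^{-1/2}\xi$.
3. With $c_*=r/(2p^3n^4)$, measure at $x_k$ and $x_k'=x_k+c_*v/|v|$, both of which lie in $\Theta$. Set $y=|v|(y_k'-y_k)/c_*$.
4. In a gradient task, set $\hat g_k=\operatorname{sgn}(y)T_m\Delta/\sqrt p$ with probability $|y|$. In all other cases set $\hat g_k=0$.
5. In a matrix task, with probability $\varphi(y)=\min\{1,\lambda^{-1}\log(1+|y|)\}$, form
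$$S^+=S_m^{1/2}\big[I+\eta(\xi\xi^T-(1+\kappa)I)\big]S_m^{1/2}$$
and replace $S_m$ by $\min\{1,B^2/\operatorname{tr}S^+\}S^++\varepsilon^2I$.

The error of an ordinary SPSA gradient points in every direction. This includes directions along which the loss is flat and the estimate is far from the minimizer. The matrices confine the error to directions in which gradients have occurred. The matrix $S_1$ learns the frequent directions and passes the remainder to $S_2$, and so on.

For the analysis, put $g_k=\nabla L_k(x_k)$, which exists almost surely, and $d_k=x_k-\theta_k$. Convexity gives

$$0\le y-g_k^Tv\le(\nabla L_k(x_k')-\nabla L_k(x_k))^Tv.$$

Given the past, $\tilde\theta_k$ and $v$, the laws of $x_k$ and $x_k'$ differ by at most $c_*pn/r$ in total variation. Since $E|v|\le p^{3/2}n$, we get $E|y-g_k^Tv|\le n^{-2}$.

The number $y$ enters only through probabilities that are 1-Lipschitz in $y$. We can therefore couple the algorithm with one that uses $g_k^Tv$ in its place, so that the runs agree with probability at least $1-1/n$. Each of $\mathcal R,\mathcal E,P$ changes by at most 1. From now on we take $y=g_k^Tv$.

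**Lemma 1.** *Given the past, $L_k$, $\theta_k$ and $x_k$, the mean of $\hat g_k$ is $g_k/(Np)$. Moreover,*

$$Np\,E\sum_k|\hat g_k^Td_k|\le3B\Gamma\Big(E\sum_k|g_k^Td_k|+W\Big),\qquad W=\frac{4B}{\eta'}\Big(1+E\sum_{k\ge2}|d_k-d_{k-1}|\Big).$$

*Proof.* Suppress $k$, write $E_k$ for the stated conditional expectation, and put $b_m=Q_mg$. Gradient task $m$ gives mean $T_mb_m/p$, which proves the first claim. The Cauchy–Schwarz inequality gives

$$Np\,E_k|\hat g^Td|\le\sum_{m=1}^{M+1}|b_m|\,|T_md|.\tag{2}$$

Fix $m\le M$ and drop this index too. Write

$$|d|_S=(d^TSd)^{1/2},\qquad \beta=|S^{-1/2}b|,\qquad \bar\beta=\min(\beta,1).$$

We always have $S\succeq\varepsilon^2I$, $\operatorname{tr}S\le4B^2$ and $|b|\le1$. Since $(1+s)^{-1}\le s^{-1/2}$ for $s>0$,

$$|b_{m+1}|\le\bar\beta,\qquad |b^TTd|\le\bar\beta|d|_S,\qquad |b|\,|Td|\le2B\bar\beta|d|_S.\tag{3}$$

Let $q=E\varphi(\beta\xi_1)$ and $\omega=E[\varphi(\beta\xi_1)(\xi_1^2-1)]$. Gaussian integration by parts gives $\omega=E[\beta\xi_1\varphi'(\beta\xi_1)]$. Because $\beta\le pn$, the truncation in $\varphi$ is inactive on $1\le|\xi_1|\le2$, an event of probability above $1/4$. Hence

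$$\frac{\bar\beta}{8\lambda}\le\omega\le\frac{\bar\beta}{\lambda},\qquad \omega\le q\le\bar\beta.$$

Set $S^+=S$ when $S$ is not updated, which is certain if $b=0$. For $b\ne0$, rotational symmetry gives

$$E_kS^+=S+\frac\eta N\Big(\omega\frac{bb^T}{\beta^2}-\kappa qS\Big).$$

We have $|b^Td|\le\beta|d|_S$ and $|b|\le\beta\sqrt{\operatorname{tr}S}$. Concavity of the square root then yields

$$E_k|d|_{S^+}\le|d|_S+\frac{\eta'}2|b^Td|-\frac{\kappa\eta'}{16}\bar\beta|d|_S,\qquad E_k\sqrt{\operatorname{tr}S^+}\le\sqrt{\operatorname{tr}S}+\frac{\eta'}2|b|.\tag{4}$$

Next use $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, together with $\varphi(\beta\xi_1)\le\bar\beta(1+|\xi_1|)$. For small $c_0$,

$$E_k\log\det S^+-\log\det S\ge\frac\eta N(\omega-\kappa pq-C\eta p^2\bar\beta)\ge\frac{\eta'\bar\beta}{16}.\tag{5}$$

We first show that little of the gradient reaches the last level. Consider the potential

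$$\log\det S-(2p/B)\sqrt{\operatorname{tr}S}.$$

The rescaling in step 5 does not lower it, and adding $\varepsilon^2I$ lowers it by at most $1/n$. It starts above $-2p\lambda-1$ and stays below $p\log(4B^2)$. Summing (4) and (5) over $k$, and using (3), gives

$$E\sum_k|b_{m+1}|\le E\sum_k\bar\beta\le\tfrac12n^{-1/M}E\sum_k|b_m|+240p\lambda/\eta'.$$

Since $\sum_k|b_1|\le n$, iteration gives

$$E\sum_k|b_{M+1}|\le1+480p\lambda/\eta'\le B\Gamma W.\tag{6}$$

For the other levels, put $A_m=E\sum_k|b_m^Td|$ and $X_m=E\sum_k\bar\beta_m|d|_{S_m}$. Rescaling does not raise $|d|_S$, and adding $\varepsilon^2I$ raises it by at most $\varepsilon$. It is also $2B$-Lipschitz in $d$. Summing the first inequality in (4) therefore gives

$$X_m\le(8/\kappa)(A_m+W).$$

By (3), $A_{m+1}\le A_m+X_m$. Induction gives $\sum_{m\le M}X_m\le\Gamma(A_1+W)$. Now combine (2), (3) and (6), using $|d|\le1$. ∎

**Lemma 2.** *On every sample path,*

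$$\sum_k\hat g_k^Td_k\le\alpha\sum_k|\hat g_k^Td_k|-\frac{\alpha K}4\sum_k|\hat\theta_{k+1}-\hat\theta_k|+\ell K\Big(1+\sum_{k\ge2}|\theta_k-\theta_{k-1}|\Big)+1+\sum_k|x_k-\hat\theta_k|.$$

*Proof.* We have $K|\nabla\rho|=\rho+\rho_0$, where $\rho_0$ is constant on the ball $|w|\le\ell K$ and zero outside it. Comparing this ball with the ball of radius $K$ gives $\int\rho_0\le4e^{-\ell}\ell^p$. This is at most $1/n$ for large $C_0$.

Let $U_{k,s}$ be $U_k$ with $h_k$ replaced by $sh_k$, for $0\le s\le1$. On the support of $\rho$ we have $U_{k,0}=U_{k-1}$. The function $U_{k,s}(w)$ is concave and Lipschitz in $(s,w)$. Almost everywhere its gradient is $(h_k(z),-z)$, where $z=z(s,w)$ is the endpoint of a minimizing path. Put

$$\hat\theta(s)=\int U_{k,s}\nabla\rho\,dw=\int z\rho\,dw,\qquad q_k=\int_0^1\!\!\int|\hat g_k^T(z-x_k)|\rho\,dw\,ds.$$

Since $|h_k(z)|\le2|\hat g_k^T(z-x_k)|\le2$, the first expression for $\hat\theta(s)$ gives

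$$|\hat\theta(s)-\hat\theta_k|\le(2/K)(q_k+1/n).$$

As $\alpha K\ge4$, it follows that

$$\int(U_k-U_{k-1})\rho=\int_0^1\hat g_k^T(\hat\theta(s)-x_k)\,ds+\alpha q_k\ge\frac{\alpha K}4|\hat\theta_{k+1}-\hat\theta_k|-\frac1n-|x_k-\hat\theta_k|.$$

Sum over $k$. On the support of $\rho$ we have $U_0\ge-\ell K$. Inserting the path $(\theta_k)$ in $U_n$, and using $\int w\rho=0$, gives

$$\int U_n\rho\le\sum_k h_k(\theta_k)+\ell K\sum_{k\ge2}|\theta_k-\theta_{k-1}|.$$

The lemma follows from the definition of $h_k$. ∎

*Proof of Theorem 1.* Let $Z=E\sum_kg_k^Td_k$. Convexity gives $g_k^Td_k\ge e_k(x_k)-e_k(\theta_k)$. Thus

$$E\sum_k|g_k^Td_k|\le Z+2\mathcal E,\qquad \mathcal R\le Z+\mathcal E+1.$$

Take expectations in Lemma 2, multiply by $Np$, and apply Lemma 1. Since $E|x_k-\hat\theta_k|\le3/n$,

$$Z\le\frac{Z+2\mathcal E+W}3-\frac{2B}{\eta'}E\sum_k|\hat\theta_{k+1}-\hat\theta_k|+CNp\ell K(1+P).$$

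Also $W\le(4B/\eta')(7+P+E\sum_k|\hat\theta_{k+1}-\hat\theta_k|)$, so the negative term pays for the motion of the estimate. Hence $Z\le\mathcal E+CNp\ell K(1+P)$. The bound follows because

$$Np\ell K\le CN^2p^6\lambda^3n^{2/M}\Gamma.$$

It remains to implement step 1. On the support of $\rho$ we have $|U_k|\le2n+\ell K$, and $\int|\nabla\rho|\le2/K$. Sampling $w$ proportionally to $|\nabla\rho|$ thus expresses (1) as the mean of a vector of length at most $C(n+\ell)$. Polynomially many samples, followed by projection, give $\tilde\theta_k$. Each sample needs the value of a convex program in at most $pn$ variables, to inverse-polynomial relative accuracy. ∎

## 3. Efficiency

We now set computation aside and ask what the measurements permit. The following result, proved in the Appendix, covers both forms.

**Proposition.** *For every $n$ and $0<\gamma\le1$ there is a procedure using one exact measurement per step such that, in every environment,*

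$$\mathcal R\le2\mathcal E+\gamma\,E\sum_k|L_k(x_k)|+Cp^3\lambda^8\gamma^{-2}(1+P).\tag{7}$$

*It draws $x_k$ from a distribution $\pi_k$ determined by the earlier points and measurements.*

The losses in (7) may have either sign. We may therefore subtract a baseline from each one, even a baseline that depends on the procedure's own earlier behavior. Let

$$V=E\sum_{k\ge2}|L_k^*-L_{k-1}^*|.$$

**Theorem 2.** *Suppose that $E|\epsilon_k|\le\sigma$ and $E|\epsilon_k'|\le\sigma$ for all $k$. For every $n$ and $0<\gamma\le1$ there is a two-measurement procedure with*

$$\mathcal R\le4\mathcal E+\gamma n\sigma+Cp^3\lambda^8\gamma^{-2}(1+P),\tag{8}$$

*and a one-measurement procedure with*

$$\mathcal R\le4\mathcal E+\gamma(n\sigma+V)+Cp^3\lambda^8\gamma^{-2}(1+P).\tag{9}$$

*In particular, if the measurements are exact and each $\theta_k$ is a minimizer, two measurements give $\mathcal R\le Cp^3\lambda^8(1+P)$ without knowledge of $P$.*

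*Proof.* Use the Proposition with $\gamma/4$ in place of $\gamma$.

For (8), draw $x_k$ and $x_k'$ independently from $\pi_k$, and report $y_k-y_k'$ to the procedure. This is the exact value at $x_k$ of the loss $L_k+\epsilon_k-y_k'$. That loss has the same excess $e_k$ and is determined without seeing $x_k$, so (7) applies. Moreover,

$$|y_k-y_k'|\le e_k(x_k)+e_k(x_k')+|\epsilon_k|+|\epsilon_k'|,$$

and $Ee_k(x_k')=Ee_k(x_k)$. The middle term of (7) is thus at most $\mathcal R/2+\gamma n\sigma/2$, which proves (8).

For (9), choose $x_1$ arbitrarily and report $y_k-y_{k-1}$ for $k\ge2$. The same argument applies, now with

$$|y_k-y_{k-1}|\le e_k(x_k)+e_{k-1}(x_{k-1})+|L_k^*-L_{k-1}^*|+|\epsilon_k|+|\epsilon_{k-1}|.\qquad∎$$

The noise need not be centered or independent over time.

To compare the two forms, consider all environments in which $\theta_k$ minimizes $L_k$, the noise is as in Theorem 2, and

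$$P\le\delta n,\qquad V\le\nu n.$$

Let $\mathcal M_i$ be the smallest worst-case value of $\mathcal R/n$ over $i$-measurement procedures that know $\delta,\nu,\sigma$.

**Theorem 3.** *Let $\delta>0$ and $n\ge1/\delta$. Put*

$$\Phi(s)=\min\{1,\delta+(\delta s^2)^{1/3}\},\qquad s_1^2=\sigma^2+\nu^2,\qquad s_2^2=\sigma^2.$$

*Then, for $i=1,2$,*

$$c\,\Phi(s_i)\le\mathcal M_i\le Cp^3\lambda^8\,\Phi(s_i).$$

For the upper bounds, note that $1+P\le2\delta n$ and $e_k\le1$. Take $\gamma=\min\{1,(\delta/s_i)^{1/3}\}$ in Theorem 2, with $\gamma=1$ if $s_i=0$. Section 4 proves the lower bounds.

If $\nu\le C(\sigma+\delta)$, then $\Phi(s_1)$ and $\Phi(s_2)$ are comparable. One measurement is then as efficient as two, within the stated factor, however violently the shape of the loss changes. In contrast, take $\sigma=0$, fix $p$ and $\nu>0$, and let $\delta\to0$ with $n=\lceil1/\delta\rceil$. Up to logarithms, two measurements give $\delta$ and one gives $\delta^{1/3}$.

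## 4. Example

This section proves the lower bounds in Theorem 3 by a block construction of the kind used by Besbes *et al.* (2015).

Choose a segment of length 1 in $\Theta$, with midpoint $o$ and unit direction $w$. For $i=2$, let $b_k=0$ and $s=\sigma$. For $i=1$, let the $b_k$ be independent centered normal variables of variance $\nu^2/2$, and let $s^2=\sigma^2+\nu^2/2$. In both cases use independent centered normal noise of variance $\sigma^2$. Put

$$a=\tfrac12\min\big\{1,\max(\delta,(\delta s^2)^{1/3})\big\},\qquad m=1+\lfloor s^2/(8a^2)\rfloor.$$

On each block of $m$ steps, draw an independent uniform sign $\varsigma$ and set

$$L_k(x)=|w^T(x-o)-\varsigma a|+b_k,\qquad \theta_k=o+\varsigma aw.$$

Then $V\le\nu n$ and $P\le na/m\le\delta n$.

Before choosing $x_k$, a procedure has seen at most $2(m-1)$ measurements from the current block. Each has variance $s^2$, and its mean changes by at most $2a$ with the sign. The two laws of the data thus have relative entropy at most $4(m-1)a^2/s^2\le1/2$. If $s=0$, then $m=1$ and the laws coincide. By Pinsker's inequality their total variation distance is at most $1/2$.

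Since $|z-a|+|z+a|\ge2a$, we obtain $Ee_k(x_k)\ge a/2$. Hence $\mathcal M_i\ge a/4\ge c\,\Phi(s_i)$. ∎

With $m=1$ and $a=\min(1,\delta)/2$, the example shows that order $\min(1,\delta)$ is unavoidable even if every past loss is revealed completely.

## 5. Concluding remarks and extensions

Two exact values of each convex loss allow a minimizer to be followed at a cost linear in its motion, up to a polynomial in the dimension and logarithms. One exact value suffices if the minimum value varies no more than the minimizer does. The environment may react to earlier inputs, as a controlled process would. The comparison is then with the minima of the losses that actually occur.

Three points remain open. First, Theorem 2 gives no efficient implementation, while Theorem 1 needs exact measurements and has a larger overhead. Second, we have not determined the correct power of $p$. Third, the optimal choice of $\gamma$ in Theorem 3 uses the drift and noise bounds.

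## Appendix. Proof of the Proposition

Symbols defined here are local to the Appendix. Set

$$J=\lceil\log_2(2n)\rceil,\qquad r_j=2^{j-J}\ \ (0\le j\le J),\qquad \ell=C_2\sqrt\lambda,\qquad D=C_1J^2\ell,$$

$$B=pD/\gamma,\qquad H=3\ell B,\qquad \varepsilon_0=1/(pnD),\qquad h=\varepsilon_0/4,\qquad \Lambda=C(p/\varepsilon_0)^4.$$

The absolute constant $C_1$ is large. We then choose $C_2$ so that $p\Lambda e^{-\ell^2/4}\le\varepsilon_0$. This is possible because $p\Lambda/\varepsilon_0$ is bounded by a polynomial in $pn\ell$. In the proof of Lemma 3, constants $C$ do not depend on $C_1$ or $C_2$.

Measurement points are taken from a fixed finite $h$-net of $\Theta$. The *record* of a measurement is its value clipped to $[-B,B]$ and rounded toward zero to a multiple of $h$.

**Lemma 3.** *On a finite probability space, let $f$ be a random loss, let $e=f-\min_\Theta f$, and let $\theta\in\Theta$ be random. Let $Z_0,\dots,Z_J$ be labels with these properties:*

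- *$Z_j$ determines $Z_{j+1}$, and $Z_J$ is constant.*
- *Outcomes with equal $Z_j$ have values of $\theta$ at most $r_j$ apart.*

*Then there is a distribution for an independent net point $x$ such that the record $Y$ of $f(x)$ satisfies*

$$Ee(x)\le2Ee(\theta)+C\gamma E|f(x)|+C/n+CH^2\mathcal I,\qquad \mathcal I=\sum_{j<J}r_jI(Z_j;x,Y),$$

*where $I$ denotes mutual information.*

### Derivation of the Proposition from Lemma 3

First put a finitely supported prior on deterministic environments.

For $j<J$, choose an $r_j/4$-net of $\Theta$ with at most $(1+8/r_j)^p$ points. Let $z_{j,1}$ be the net point nearest to $\theta_1$. Keep $z_{j,k}=z_{j,k-1}$ if that point is within $r_j/2$ of $\theta_k$, and otherwise reset it to the nearest net point. Each reset requires travel of at least $r_j/4$, so the expected number of resets is at most $4P/r_j$.

At step $k$, apply Lemma 3 to the posterior distribution, with $Z_{j,k}=(z_{j,k},\dots,z_{J-1,k})$. Let $\mathcal F_k$ be the history of points and records, and write $\mathrm{Ent}$ for Shannon entropy. Since

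$$\mathrm{Ent}(Z_{j,k}\mid\mathcal F_{k-1})\le\mathrm{Ent}(Z_{j,k-1}\mid\mathcal F_{k-1})+\mathrm{Ent}(Z_{j,k}\mid Z_{j,k-1}),$$

telescoping gives

$$\sum_kI(Z_{j,k};x_k,Y_k\mid\mathcal F_{k-1})\le\sum_{i=j}^{J-1}\Big[\mathrm{Ent}(z_{i,1})+\sum_{k\ge2}\mathrm{Ent}(z_{i,k}\mid z_{i,k-1})\Big].$$

A reset of probability $q$ contributes entropy at most $Cp\lambda q+1/n$. The bracket is therefore at most $Cp\lambda(1+P/r_i)$. As $\sum_{j\le i}r_j\le2r_i$, the quantities $\mathcal I$ have expected sum at most $Cp\lambda^2(1+P)$.

Also $H^2\le Cp^2\lambda^6/\gamma^2$. After replacing $\gamma$ by $\gamma/C$, we obtain (7) on average under the prior.

There are only finitely many deterministic procedures based on net points and records. Take as payoff the pathwise left side of (7) minus its right side. By the minimax theorem for finite games, each finite set of deterministic environments admits a mixture of procedures with nonpositive payoff against all its members. By compactness of the simplex of mixtures, one mixture works against every deterministic environment.

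Conditioning on the environment's random seed covers randomized environments. Finally, let $\pi_k$ be the conditional law of $x_k$ under this mixture, given the history. Drawing afresh from $\pi_k$ at each step gives the same law of play. ∎

### Proof of Lemma 3

*Step 1: the measurement point.* Extend $f$ to $\mathbb R^p$ by $f(x)=\min_{z\in\Theta}[f(z)+|x-z|]$. The extension is convex and 1-Lipschitz, and projection onto $\Theta$ does not increase it. Let $d(x)$ be the distance to $\Theta$, and put $W=Ef+\Lambda d$.

For $1/(pn)\le\tau\le1/p$ and a standard normal vector $\xi$, minimize

$$EW(\mu+A\xi)-\tau\log\det A$$

over $\mu$ and positive definite $A$. The objective is coercive and strictly convex, so the minimizer exists, is unique and is continuous in $\tau$. Write

$$X=\mu+A\xi,\qquad F(\xi)=f(X),\qquad \mathcal W(\xi)=W(X).$$

By rotation invariance, $A$ is also optimal among all matrices of positive determinant. Stationarity and convexity give

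$$E\nabla\mathcal W=0,\qquad E[\nabla\mathcal W\,\xi^T]=\tau I,\qquad E\mathcal W\le\min W+p\tau.\tag{A1}$$

It follows that $Ed(X)\le1/\Lambda$. For an independent copy $X'$, we get $\|A\|\le E|X-X'|\le2$. Hence $d(X)\le1+2|\xi|$, and

$$Ed(X)^2\le\big(Ed(X)\,Ed(X)^3\big)^{1/2}\le\varepsilon_0^2/4.$$

Let $x$ be the net point nearest to the projection of $X$. The record $Y$ differs from $F$, clipped to $[-B,B]$, by at most $\mathrm{err}(\xi)=d(X)+2h$. We have $\|\mathrm{err}\|_2\le\varepsilon_0$.

If $\gamma E|F|>1$ at $\tau=1/p$, the lemma is immediate because $e\le1$ on $\Theta$. Otherwise, continuity provides a $\tau$ with

$$\gamma E|F|\le p\tau\le\gamma E|F|+1/n.\tag{A2}$$

Fix this $\tau$ and put $\varepsilon=\tau/D$. Then $\varepsilon\ge\varepsilon_0$ and $r_0\le p\tau$.

*Step 2: a comparison inequality.* Fix an outcome of the probability space. Let $\mathbb E_j$ and $\mathbb P_j$ refer to $\xi$ and an independent pair $(f,\theta')$, drawn conditionally on the fixed value of $Z_j$. Thus $\mathbb E_J$ uses the unconditional law.

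Let $\kappa_j$ be the relative entropy of the law of $(\xi,Y)$ under $\mathbb P_j$ with respect to its law under $\mathbb P_J$. Its average over outcomes is $I(Z_j;x,Y)$.

Let $\Psi(\xi)$ be a locally Lipschitz vector field of polynomial growth, and put $\chi=\xi^T\Psi-\operatorname{div}\Psi$. Suppose that $U\ge1$ satisfies

$$\|\chi\|_4\le7U,\qquad \Pr(|\chi|>3\ell U)\le2pe^{-\ell^2/2}.\tag{A3}$$

We claim that, for $t=r_jB/U$ and $0\le t'<t$,

$$r_j(\mathbb P_j+\mathbb P_J)(|F|>t/2)\le C(\varepsilon U+r_j\kappa_j),\tag{A4}$$

$$\big|(\mathbb E_j-\mathbb E_J)[\mathbf 1\{t'<|F|\le t\}\,\Psi^T\nabla F]\big|\le C(\varepsilon U+H^2r_j\kappa_j).\tag{A5}$$

To prove this, put $S=\min\{1,(|Y|+\mathrm{err})/t\}$. By (A2), $r_j\mathbb E_JS\le3\varepsilon U$. The squared Hellinger distance $\int(\sqrt{d\mathbb P_j}-\sqrt{d\mathbb P_J})^2$ between the laws of $(\xi,Y)$ is at most $\kappa_j$. Hence

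$$\mathbb E_jS\le2\mathbb E_JS+2\kappa_j.$$

Since $t\le B$, we have $\mathbf 1\{|F|>t/2\}\le2S$. This proves (A4).

Let $\psi$ be the odd function with derivative $\mathbf 1\{t'<|y|\le t\}$. Integration by parts replaces the integrand in (A5) by $\psi(F)\chi$. Replacing this by $T=\psi(Y)\chi$ changes each expectation by at most $7U\varepsilon$.

Now $\psi(Y)^2\le t^2S$ and $3\ell Ut=Hr_j$. By (A3), under either law,

$$\mathbb ET^2\le H^2r_j^2(\mathbb ES+C\varepsilon).$$

The Cauchy–Schwarz inequality gives

$$|(\mathbb E_j-\mathbb E_J)T|\le\sqrt{2\kappa_j(\mathbb E_jT^2+\mathbb E_JT^2)}\le Cr_j(H^2\kappa_j+\mathbb E_JS+\varepsilon).$$

This proves (A5). When $t'=0$, the indicator may include $F=0$, since $\nabla F=0$ almost everywhere on that set.

*Step 3: a distant reference point yields information.* For the fixed outcome, put $u=A^{-1}(\theta-\mu)$. Choose coordinates for $\xi$ in which $u$ points along the first axis. Let

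$$w=1+\max\{-1,\min(1,\xi_1/\ell)\},\qquad \Psi=w\,(u-\xi),\qquad U=|u|+p\ell.$$

Then $0\le w\le2$ and $Ew=1$. Condition (A3) holds because

$$|\chi|\le2|u||\xi_1|+2\big||\xi|^2-p\big|+|u|+1,$$

which is at most $3\ell U$ when all $|\xi_i|\le\ell$.

The function $\mathcal W$ is $4\Lambda$-Lipschitz. By (A1),

$$E[w\,\partial_1\mathcal W]\ge(\tau-4\Lambda e^{-\ell^2/2})/\ell\ge\tau/(2\ell).$$

Further, $\xi^T\nabla\mathcal W$ has mean $p\tau$. It is at least $\mathcal W(\xi)-\mathcal W(0)\ge-p\tau$, by Jensen's inequality and (A1). Thus $E[w\,\xi^T\nabla\mathcal W]\le3p\tau$. Since $\nabla d(X)^T(\theta-X)\le0$, we conclude that

$$\mathbb E_J[\Psi^T\nabla F]\ge E[\Psi^T\nabla\mathcal W]\ge\frac{\tau|u|}{2\ell}-3p\tau.\tag{A6}$$

On the other hand, under $\mathbb P_j$ we have $|\theta'-\theta|\le r_j$. Convexity gives

$$\Psi^T\nabla F\le w\,[f(\theta)-f(X)]\le2e(\theta')+2r_j.\tag{A7}$$

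Put $t_j=r_jB/U$, and split the left side of (A6) over the sets

$$\{|F|\le t_0\},\qquad \{t_{j-1}<|F|\le t_j\}\ \ (0<j<J),\qquad \{|F|>t_{J-1}\}.$$

On the $j$th set with $j<J$, change from $\mathbb E_J$ to $\mathbb E_j$ by (A5). On every set apply (A7), using (A4) when $j\ge1$. This gives

$$\frac{\tau|u|}{2\ell}\le3p\tau+2r_0+2\sum_{j=0}^J\mathbb E_je(\theta')+CJ\varepsilon(|u|+p\ell)+CH^2\sum_{j<J}r_j\kappa_j.$$

For large $C_1$ we have $CJ\varepsilon\le\tau/(4\ell)$. Absorbing the term in $|u|$ and averaging over outcomes gives

$$\tau E|u|\le C\ell\big(p\tau+J\,Ee(\theta)+H^2\mathcal I\big).\tag{A8}$$

*Step 4: the excess loss.* Let $g_f=E_\xi\nabla f(X)$. Convexity of $f+\Lambda d$ and (A1) give

$$Ef(X)-Ef(\theta)\le p\tau-E[(g_f-Eg_f)^T\theta].\tag{A9}$$

Put $v_j=E[\theta\mid Z_j]-E[\theta\mid Z_{j+1}]$. Then $v_j$ is determined by $Z_j$, and

$$|v_j|\le2r_j,\qquad E|A^{-1}v_j|\le2E|u|,\qquad \Big|\theta-E\theta-\sum_{j<J}v_j\Big|\le r_0.$$

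For each outcome, use Step 2 with the constant field $\Psi=A^{-1}v_j$ and $U=|\Psi|+1$, which satisfy (A3). Here $|\Psi^T\nabla F|\le2r_j$. Apply (A5) on $\{|F|\le t\}$ and (A4) on its complement:

$$\big|(E[g_f\mid Z_j]-Eg_f)^Tv_j\big|\le C\varepsilon(|A^{-1}v_j|+1)+CH^2r_j\kappa_j.$$

Average over outcomes and sum over $j$. The last term of (A9) is then at most

$$2r_0+CJ\varepsilon(E|u|+1)+CH^2\mathcal I$$

in absolute value. By (A8) and $\varepsilon=\tau/(C_1J^2\ell)$, this is at most $Cp\tau+Ee(\theta)+CH^2\mathcal I$ for large $C_1$.

Finally, $f(x)\le f(X)+h$, and (A2) gives $p\tau\le\gamma E|f(x)|+2/n$. Substitution in (A9) proves the lemma. ∎
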